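# Risk-Aware Submodular Optimization at Very Small Risk Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well the Conditional-Value-at-Risk (CVaR) of a random submodular utility can be maximized when the risk level $\alpha$ is too small for the bad scenarios to be sampled. A single set must be selected under a matroid constraint, the elements have independent random outcomes, and the running time must be polynomial in $L=\ln(1/\alpha)$. We prove that the best approximation ratio in the value-oracle model is $\Theta(L/\ln L)$. If the outcomes of each element are nested, as they are for sensor failures and arrival times, the best ratio drops to $L^{1/2\pm o(1)}$. In the nested case, a constant ratio is possible against the optimum at level $\alpha^{1+\delta}$, and we determine this constant up to a factor $O(\ln(2/\delta))$. All the upper bounds come from one greedy algorithm, which certifies a tail probability without observing the tail. The guarantees have no additive term and no curvature assumption.

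**Index Terms:** conditional value at risk, submodular maximization, rare events, greedy algorithm, query complexity.

## I. Introduction

Many decisions in robotics amount to choosing a set whose utility is revealed only afterwards. Two examples are:

- *Monitoring:* which sensors should be deployed, if each may fail?
- *Dispatch:* which vehicles should be sent to each request, if travel times are random?

Zhou and Tokekar [1] model both as
$$\max_{\mathcal S\in\mathcal I}\ \mathrm{CVaR}_\alpha\big(f(\mathcal S,y)\big),\tag{1}$$
where $\mathcal I$ is a matroid, $y$ is random, and $f$ is monotone submodular in $\mathcal S$. The objective is the mean utility over the worst $\alpha$ fraction of scenarios. Their Sequential Greedy Algorithm searches over a threshold and runs a greedy selection on sampled scenarios. Its guarantee has an additive loss proportional to $1/\alpha-1$, and they suggest designing a different algorithm for small $\alpha$.

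Small $\alpha$ also causes a second difficulty. Suppose that $\alpha=10^{-9}$ and that two otherwise identical sensors fail with probabilities $10^{-6}$ and $10^{-12}$. The first has CVaR zero, while the second retains almost all of its utility. A thousand sampled scenarios will most likely show no failure of either. In general, plain sampling needs about $1/\alpha$ draws to see the tail, whereas $\alpha$ takes only about $\ln(1/\alpha)$ digits to write down.

This leads to the question of this paper. *If the elements behave independently, what approximation ratio is possible in time polynomial in $L=\ln(1/\alpha)$?*

**Related work.** For the expected utility, the greedy algorithm achieves half of the optimum under a matroid constraint [2]. Asadpour and Nazerzadeh [3] achieve a $1-1/e$ fraction for independent outcomes. For CVaR with general $y$, Maehara [4] ruled out multiplicative approximation unless P = NP. Subsequent work accepts an additive loss [1], selects a portfolio of sets [5]–[7], or solves the problem exactly with a CVaR oracle and no polynomial time bound [8].

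For sums of independent weights, Li and Deshpande [9] optimize threshold probabilities up to an additive error, which must be smaller than $\alpha$ to be useful here. Robust submodular maximization [10] treats a bounded number of adversarial failures. We know of no earlier multiplicative guarantee for (1) that depends only on $\alpha$, allows general submodular utilities, and takes time polynomial in $L$.

Our proofs borrow several ideas. Djolonga and Krause [11] bound exponential moments of submodular functions using modular functions. Liu and Yin [12] estimate the logarithms of such moments with an error proportional to the dimension. Our algorithm instead builds a one-sided bound while it selects the set. That bound uses coordinate-wise coupling in the style of Marton [13] and the greedy vectors of Edmonds [14]. Our geometric weights resemble the potentials used in online load balancing [15]. The outer threshold search follows [1], and the lower bounds use the hidden-set functions of Svitkina and Fleischer [16].

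**Contributions.**

- We give the Layered Greedy Algorithm (LGA). Its ratio is $O(L/\ln L)$ for independent outcomes and $O(\sqrt{L\ln L})$ for independent nested outcomes (Theorem 1).
- We prove that polynomial-time algorithms have ratios $\Omega(L/\ln L)$ and $\Omega(\sqrt L/\ln L)$, respectively (Theorem 2).
- For nested outcomes, we show that the best ratio against the optimum at level $\alpha^{1+\delta}$ lies between $\Omega(1/\delta)$ and $O(\delta^{-1}\ln(2/\delta))$, for fixed $\delta$ and small $\alpha$. For general outcomes, this relaxation does not help.

**Organization of the paper.** Section II gives the background and Section III the problem. Section IV presents LGA and its guarantee, and Section V the lower bounds. Section VI concludes. The proofs of the lemmas and theorems are in the appendix.

## II. Background and Preliminaries

### A. Set functions and matroids

Let $g:2^{\mathcal U}\to\mathbb R_{\ge0}$ be monotone and submodular, with $g(\emptyset)=0$. Write $g(V\mid A)=g(V\cup A)-g(A)$. This quantity is non-increasing in $A$, and
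$$g\Big(\bigcup_i V_i\Big)\le g(A)+\sum_i g(V_i\mid A).\tag{2}$$

Let $(\mathcal X,\mathcal I)$ be a matroid with $n$ elements and rank $k$. We call the members of $\mathcal I$ *feasible*, and assume that every singleton is feasible. A feasible set of maximum additive weight can be found greedily.

### B. Risk measures

For a finitely supported random variable $Z\ge0$ and $\alpha\in(0,1]$, let $\mathrm{VaR}_\alpha(Z)=\min\{\tau:\Pr[Z\le\tau]\ge\alpha\}$. Following [17], let
$$\mathrm{CVaR}_\alpha(Z)=\max_{\tau\ge0}\Big\{\tau-\tfrac1\alpha\mathbb E(\tau-Z)_+\Big\}=\int_0^\infty\Big(1-\frac{\Pr[Z\le s]}{\alpha}\Big)_+ds.\tag{3}$$

If $\Pr[\mathcal E]\ge\alpha$, then $\frac1\alpha\mathbb E(\tau-Z)_+\ge\tau-\mathbb E[Z\mid\mathcal E]$ for all $\tau$. Hence
$$\mathrm{CVaR}_\alpha(Z)\le\mathbb E[Z\mid\mathcal E].\tag{4}$$
Equality holds if $\Pr[\mathcal E]=\alpha$ and $\{Z<\tau\}\subseteq\mathcal E\subseteq\{Z\le\tau\}$ for some $\tau$.

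### C. Relative entropy

For laws $Q\ll P$ on a finite set, let $\mathrm{KL}(Q\|P)=\mathbb E_Q\ln(Q/P)$. We use its chain rule and the Gibbs variational principle,
$$-\ln\mathbb E_P e^{-W}=\min_{Q\ll P}\{\mathrm{KL}(Q\|P)+\mathbb E_QW\}.\tag{5}$$

## III. Problem Formulation and Case Studies

### A. Problem formulation

Each $x\in\mathcal X$ has a random *outcome* $Y_x$, a subset of a finite universe $\mathcal U$. The outcomes are independent. With $y=(Y_x)_x$, the utility is
$$Z_{\mathcal S}=f(\mathcal S,y)=g\Big(\bigcup_{x\in\mathcal S}Y_x\Big).$$
The outcomes are *nested* if, for each $x$, the possible values of $Y_x$ form a chain under inclusion.

**Problem 1.** Find $\mathcal S\in\mathcal I$ that maximizes $\mathrm{CVaR}_\alpha(Z_{\mathcal S})$.

Denote the optimal value by $\mathrm{OPT}_\alpha$. An algorithm has *ratio* $\rho$ if, with probability at least $2/3$, its output has value at least $\mathrm{OPT}_\alpha/\rho$.

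The function $g$ and the matroid are given by oracles, and the law of each $Y_x$ is listed explicitly. The size $N$ of an instance is $|\mathcal U|$ plus the number of listed outcomes. Real arithmetic, including $\exp$ and $\ln$, has unit cost. We write $L=\ln(1/\alpha)$ and $\bar L=L+3$.

### B. Case studies

Both case studies of [1] have nested outcomes.

*1) Mobility-on-demand.* An element $(i,j)$ assigns vehicle $j$ to demand $i$. Suppose that the arrival utilities $e_{ij}$ are independent and take values in a finite set. Let $Y_{(i,j)}=\{(i,v):v\le e_{ij}\}$, with $v$ ranging over that set. Let $g(A)=\sum_i\max\{v:(i,v)\in A\}$, where an empty maximum is zero. Then $Z_{\mathcal S}$ is the sum of the best arrival utilities at the demands.

*2) Environment monitoring.* Let $\mathcal U$ consist of the cells cut out by the visibility regions, and let $g$ be area. The outcome of a sensor is its region if it works and $\emptyset$ if it fails.

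By contrast, a camera that ends up facing a random direction has outcomes that are not nested.

## IV. Algorithm and Analysis

### A. Layered Greedy Algorithm

For a threshold $t$, LGA tries to build a set together with a proof that $\Pr[Z_{\mathcal S}\le t]\le\alpha/e$. It uses one of three parameter settings, matching the three parts of Theorem 1.

| Setting | Layers $J$ | $b$ | $\gamma$ | $\kappa$ |
|---|---|---|---|---|
| (a) general | $1$ | $\frac14\ln\bar L$ | $\bar L^{-1/4}$ | $e^{b+1}$ |
| (b) nested | $\lceil\log_2\bar L\rceil$ | $\sqrt{\bar L/J}$ | $1$ | $1$ |
| (c) nested, relaxed | $\lceil\log_2(8/\delta)\rceil$ | $\delta L/(8J)$ | $1$ | $1$ |

In each setting, define
$$K=\frac{J\kappa}{\gamma},\qquad q=\Big(\frac{\gamma}{1+\gamma}\Big)^J\le\frac12,\qquad w_j=\frac1{1+\gamma}\Big(\frac\gamma{1+\gamma}\Big)^{J-j}\quad(1\le j\le J).$$
The weights $w_j$ sum to $1-q$. The algorithm has four stages.

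*a) Initialization (line 1).* Let
$$M_{\mathcal S}=\max_{x\in\mathcal S}g(Y_x),\qquad B(\mathcal S)=\mathrm{CVaR}_\alpha(M_{\mathcal S}).$$
Since $M_{\mathcal S}\le Z_{\mathcal S}\le nM_{\mathcal S}$,
$$B(\mathcal S)\le\mathrm{CVaR}_\alpha(Z_{\mathcal S})\le nB(\mathcal S).\tag{6}$$
LGA starts from a set that approximately maximizes $B$ (Lemma 1). This ensures that every threshold used satisfies $t\ge2\max_{\mathcal I}B$.

*b) Scores and anchors (line 5).* Put $\lambda=b/t$ and $c_x=-\ln\Pr[g(Y_x)\le t]$. The number $c_x$ is finite, since otherwise $B(\{x\})>t$. Let $P_x$ be the law of $Y_x$ conditioned on $g(Y_x)\le t$.

For a tuple $\mathbf A=(A_1,\dots,A_J)$ of subsets of $\mathcal U$, called *anchors*, define
$$\Lambda_x^j(\mathbf A)=c_x-\ln\mathbb E_{Y\sim P_x}\exp\Big(-\lambda\sum_{h\le j}g(Y\mid A_h)\Big),\qquad0\le j\le J.$$
Informally, this is what $x$ adds to the exponent of the tail bound when the anchors stand in for the earlier selections.

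The anchors are random. For a sequence $x_1,x_2,\dots$, the *anchor process* starts at $\mathbf A^0=(\emptyset,\dots,\emptyset)$ and sets
$$A_j^i=A_j^{i-1}\cup T_j^i.$$
Here $(T_1^i,\dots,T_J^i)$ is drawn from a law that depends on $x_i$ and $\mathbf A^{i-1}$, constructed in Lemma 2. This process is the only thing LGA simulates.

*c) Greedy selection (lines 4–7).* LGA repeatedly adds the feasible element with the largest estimated weighted score. The *credits* of the resulting sequence are
$$C_j=\sum_{i=1}^k\mathbb E\,\Lambda^j_{x_i}(\mathbf A^{i-1}),\qquad0\le j\le J.$$

*d) Threshold search (lines 8–9).* If the estimate of $C_J$ is large enough, LGA keeps the set and doubles $t$. Otherwise it stops.

> **Algorithm 1: Layered Greedy Algorithm (LGA)**
>
> 1. Set $\mathcal S^G\leftarrow\mathcal S_0$ from Lemma 1 and $t\leftarrow7B(\mathcal S_0)$. If $t=0$, return $\mathcal S^G$.
> 2. Repeat lines 3–9 at most $\lfloor\log_2n\rfloor+2$ times.
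> 3. Set $\mathcal S\leftarrow\emptyset$ and $\hat C\leftarrow0$.
> 4. For $i=1,\dots,k$, perform lines 5–7.
> 5. From fresh runs of the anchor process, compute estimates $\hat\Lambda_x^j$ of all $\mathbb E\Lambda_x^j(\mathbf A^{i-1})$ to within $1/(2n)$.
> 6. Among $x\notin\mathcal S$ with $\mathcal S\cup\{x\}\in\mathcal I$, let $x_i$ maximize $\sum_jw_j\hat\Lambda_x^j$.
> 7. Set $\mathcal S\leftarrow\mathcal S\cup\{x_i\}$ and $\hat C\leftarrow\hat C+\hat\Lambda_{x_i}^J$.
> 8. If $\hat C<L+Kb+3/2$, *reject* $t$ and return $\mathcal S^G$.
> 9. Otherwise *accept* $t$, and set $\mathcal S^G\leftarrow\mathcal S$ and $t\leftarrow2t$.
> 10. Return $\mathcal S^G$.

### B. Performance analysis of LGA

**Theorem 1.** *Let $\epsilon\in(0,1)$. LGA runs in time polynomial in $N$, $L$ and $\ln(1/\epsilon)$. In each setting, its output $\mathcal S^G\in\mathcal I$ satisfies the corresponding bound below with probability at least $1-\epsilon$. The implied constants are absolute.*

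*(a) For independent outcomes,*
$$\mathrm{OPT}_\alpha\le O\big(\bar L/\ln\bar L\big)\cdot\mathrm{CVaR}_\alpha(Z_{\mathcal S^G}).$$

*(b) For independent nested outcomes,*
$$\mathrm{OPT}_\alpha\le O\big(\sqrt{\bar L\ln\bar L}\big)\cdot\mathrm{CVaR}_\alpha(Z_{\mathcal S^G}).$$

*(c) For independent nested outcomes and $\delta\in(0,1]$ with $\delta L\ge14$,*
$$\mathrm{OPT}_{\alpha^{1+\delta}}\le\max_{\mathcal S\in\mathcal I}\mathrm{VaR}_{\alpha^{1+\delta}}(Z_{\mathcal S})\le O\big(\delta^{-1}\ln(2/\delta)\big)\cdot\mathrm{CVaR}_\alpha(Z_{\mathcal S^G}).$$

Parts (a) and (b) compare the two solutions at exactly the same risk level. None of the ratios depends on the number of elements, the rank, or the curvature.

The proof uses five lemmas. The first provides the starting point.

**Lemma 1.** *A set $\mathcal S_0\in\mathcal I$ with $B(\mathcal S_0)\ge\frac27\max_{\mathcal I}B$ can be found in polynomial time.*

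The second lemma is the only place where nestedness matters. By (5), we may picture an adversary who replaces the law of an outcome by $Q$ at a cost of $\mathrm{KL}(Q\|P_x)$. The anchors should grow slowly, yet overlap the outcome whenever the adversary pays little.

**Lemma 2.** *In each setting, given $x$ and $\mathbf A$, one can compute in polynomial time the law of a tuple $(T_1,\dots,T_J)$ of subsets of $\mathcal U$ with two properties.*

*(i) For every $j$, $\ \lambda\,\mathbb E g(T_j\mid A_j)\le\gamma\big(\Lambda_x^j(\mathbf A)-\Lambda_x^{j-1}(\mathbf A)\big)$.*

*(ii) For every $Q\ll P_x$, the tuple can be coupled with $Y\sim Q$ so that*
$$\mathrm{KL}(Q\|P_x)+\frac{\kappa\lambda}{\gamma}\sum_{j=1}^J\mathbb E g(Y\cap T_j\mid A_j)\ge\Lambda_x^J(\mathbf A)-c_x.$$

The law of the tuple does not depend on $Q$. For this reason, ordinary averages over the anchor process can certify an exponentially small probability.

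**Lemma 3.** *For any distinct $x_1,\dots,x_k$ and $\mathcal S=\{x_1,\dots,x_k\}$,*
$$\Pr[Z_{\mathcal S}\le t]\le\exp(Kb-C_J).$$

To compare the greedy set with other sets, define, for a single set $A\subseteq\mathcal U$,
$$\Lambda_x(A)=c_x-\ln\mathbb E_{Y\sim P_x}e^{-\lambda g(Y\mid A)},\qquad\Phi_t(\mathcal S)=\min_{A\subseteq\mathcal U}\Big\{\lambda g(A)+\sum_{x\in\mathcal S}\Lambda_x(A)\Big\}.$$

**Lemma 4.** *If the estimates in line 5 are accurate, then $C_J\ge(1-q)\Phi_t(\mathcal S')-1$ for every $\mathcal S'\in\mathcal I$.*

The usual greedy factor of $1/2$ would not suffice here, because halving the exponent turns $\alpha$ into $\sqrt\alpha$. Using many layers, or a small $\gamma$, reduces the lost fraction to $q$.

The last lemma converts a small remaining loss $D$ in the exponent into a loss in utility.

**Lemma 5.** *If $t\ge2B(\mathcal S)$, $D\ge0$ and $\Phi_t(\mathcal S)\le L+D$, then*
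$$\mathrm{CVaR}_\alpha(Z_{\mathcal S})\le\Big(\frac{2L}b+3\Big(1+\frac1b\Big)(D+3)\Big)t.$$

## V. Lower Bounds

The next theorem counts only queries to $g$. It applies to randomized algorithms and needs no complexity assumption.

**Theorem 2.** *There are absolute constants $C,c>0$ such that the following holds for every $\rho\ge2$, already for uniform matroids and instances of size polynomial in $L$.*

*(a) If $L\ge C\rho$, ratio $\rho$ for independent outcomes requires at least $\frac12\alpha^{-1/(12\rho)}$ queries. This remains true if the benchmark $\mathrm{OPT}_\alpha$ is lowered to the largest utility that a feasible set guarantees with probability one.*

*(b) If $L\ge C\rho^2\ln\rho$, ratio $\rho$ requires at least $\frac12\alpha^{-c/(\rho^2\ln\rho)}$ queries, even when each element simply works or fails with probability $1/2$. This remains true if the benchmark is lowered to $\mathrm{OPT}_{\alpha^{1+\delta}}$ with $\delta=1/(100\rho)$.*

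On these instances, a polynomial-time algorithm makes $e^{O(\ln L)}$ queries. Part (a) therefore forces $\rho=\Omega(L/\ln L)$, and part (b) forces $\rho^2\ln\rho=\Omega(L/\ln L)$. The constants depend on the degree of the polynomial. Together with Theorem 1, this gives the following ratios as $\alpha\to0$.

| Outcomes | Benchmark | Lower bound | LGA |
|---|---|---|---|
| independent | $\mathrm{OPT}_\alpha$ | $\Omega(L/\ln L)$ | $O(L/\ln L)$ |
| independent, nested | $\mathrm{OPT}_\alpha$ | $\Omega(\sqrt L/\ln L)$ | $O(\sqrt{L\ln L})$ |
| independent, nested | $\mathrm{OPT}_{\alpha^{1+\delta}}$, $\delta$ fixed | $\Omega(1/\delta)$ | $O(\delta^{-1}\ln(2/\delta))$ |

## VI. Conclusion and Discussion

With independent outcomes, single-set CVaR maximization has a multiplicative guarantee at every risk level, in time polynomial in $\ln(1/\alpha)$. The ratio must deteriorate as $\alpha$ shrinks, and we determined the rate up to a constant factor. For nested outcomes, the rate is roughly the square root of the general one.

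For nested outcomes, our bounds at level $\alpha$ still differ by a factor $(\ln L)^{3/2}$. The lower bounds concern general utilities given by an oracle, so explicit coverage or assignment utilities may be easier. Correlated delays, such as those at a shared intersection, lie outside the model. We have not optimized the constants or tested LGA in simulation.

## Appendix: Proofs

**Proof of Lemma 1.** Let $c(\mathcal S,s)=\sum_{x\in\mathcal S}-\ln\Pr[g(Y_x)\le s]\in[0,\infty]$. By (3) and independence,
$$B(\mathcal S)=\int_0^\infty\big(1-e^{L-c(\mathcal S,s)}\big)_+ds.$$
Hence $(1-1/e)\bar B\le B\le\bar B$, where
$$\bar B(\mathcal S)=\int_0^\infty\min\{1,(c(\mathcal S,s)-L)_+\}\,ds.$$

Let $\Sigma$ consist of $0$ and the values of $g$ on all listed outcomes. The function $c(\mathcal S,s)$ is additive in $\mathcal S$. In $s$, it is a non-increasing, right-continuous step function that jumps only on $\Sigma$ and vanishes at $\max\Sigma$.

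Let $s_0$ be the least $s\in\Sigma$ with $\max_{\mathcal I}c(\mathcal S,s)\le L+1$. If $s_0>0$, a maximizer at the preceding point of $\Sigma$ has $\bar B\ge s_0$.

For every feasible $\mathcal S$, the part of $\bar B(\mathcal S)$ coming from $s\ge s_0$ equals
$$\max_{\tau\in\Sigma,\ \tau\ge s_0}\int_{s_0}^\tau(c(\mathcal S,s)-L)\,ds.$$
For fixed $\tau$, the integral is an additive function of $\mathcal S$ minus a constant. We can therefore maximize this part exactly over $\mathcal I$. Call its maximum $I$.

Now $\max_{\mathcal I}\bar B\le s_0+I$, and we have found a set with $\bar B\ge\max\{s_0,I\}$. The lemma follows because $(1-1/e)/2>2/7$. ∎

**Proof of Lemma 2.** We omit the argument $\mathbf A$ and write $P=P_x$.

*General outcomes ($J=1$, $\kappa=e^{b+1}$).* Put $a(V)=\lambda g(V\mid A_1)$, which lies in $[0,b]$ on the support of $P$. Put $z=\Lambda_x^1-c_x$. Then $P'(V)=P(V)e^{z-a(V)}$ is a probability law. With probability $\gamma$, draw $T_1$ from $P'$, and otherwise let $T_1=\emptyset$.

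Property (i) follows from $0\le\mathrm{KL}(P'\|P)=z-\mathbb E_{P'}a$.

For (ii), a maximal coupling gives $\Pr[Y=T_1=V]\ge\min\{Q(V),\gamma P'(V)\}$ for every $V$. With $r=Q/P'$,
$$\mathrm{KL}(Q\|P)-z=\mathbb E_{P'}[r\ln r-r+1-ra].$$
It therefore suffices to check, pointwise, that
$$(r\ln r-r+1)+\frac\kappa\gamma\min\{r,\gamma\}\,a\ge ra.$$
Both terms on the left are nonnegative. If $r\le\kappa$, the second is at least $ra$. If $r>\kappa$, the first is at least $rb\ge ra$.

*Nested outcomes ($\gamma=\kappa=1$).* List $\emptyset$ and the support of $P$ as $\emptyset=V_0\subsetneq V_1\subsetneq\dots\subsetneq V_m$, and write $Y=V_\xi$. For $1\le j\le J$ and $1\le l\le m$, put
$$d_{jl}=\lambda\big(g(V_l\mid A_j)-g(V_{l-1}\mid A_j)\big)\ge0.$$
Then $\lambda g(Y\mid A_j)=\sum_ld_{jl}\mathbf 1[\xi\ge l]$. For a set $\Omega$ of pairs $(j,l)$, let
$$W_\Omega=\sum_{(j,l)\in\Omega}d_{jl}\mathbf 1[\xi\ge l],\qquad G(\Omega)=-\ln\mathbb E_Pe^{-W_\Omega},$$
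and let $P^\Omega$ be the law proportional to $Pe^{-W_\Omega}$.

Adding a new pair $(j,l)$ to $\Omega$ increases $G$ by
$$-\ln\big(1-(1-e^{-d_{jl}})\,P^\Omega[\xi\ge l]\big).$$
Enlarging $\Omega$ reweights $P^\Omega$ by a non-increasing function of $\xi$, which cannot increase $P^\Omega[\xi\ge l]$. Thus $G$ is submodular.

Add all the pairs in lexicographic order, and let $\mu_{jl}$ be the increase in $G$ caused by $(j,l)$. Telescoping and submodularity give, respectively,
$$\sum_l\mu_{jl}=\Lambda_x^j-\Lambda_x^{j-1},\qquad G(\Omega)\ge\sum_{(j,l)\in\Omega}\mu_{jl}\quad\text{for every }\Omega.\tag{7}$$

Let $P^-$ and $P^+$ be the reweighted laws just before and just after $(j,l)$ is added. Put $p_{jl}^\pm=P^\pm[\xi\ge l]$. Since
$$\mu_{jl}=-\ln\mathbb E_{P^-}e^{-d_{jl}\mathbf 1[\xi\ge l]}=\ln\mathbb E_{P^+}e^{d_{jl}\mathbf 1[\xi\ge l]},$$
Jensen's inequality gives $p_{jl}^+d_{jl}\le\mu_{jl}\le p_{jl}^-d_{jl}$. Choose $\pi_{jl}\in[p_{jl}^+,p_{jl}^-]$ with $\mu_{jl}=\pi_{jl}d_{jl}$. The law after $(j,l)$ is the law before $(j,l+1)$, so $p_{j,l+1}^-\le p_{jl}^+$. Consequently,
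$$1\ge\pi_{j1}\ge\dots\ge\pi_{jm}\ge0.$$

Draw one uniform $U\in[0,1)$. Let $T_j=V_l$, where $l$ is the largest index with $U<\pi_{jl}$, or $l=0$ if there is none. Then $\lambda\mathbb E g(T_j\mid A_j)=\sum_l\mu_{jl}$, which proves (i).

For (ii), put $Q_l=Q[\xi\ge l]$. Generate $Y\sim Q$ from the same $U$, so that $\xi\ge l$ exactly when $U<Q_l$. Let $\Omega=\{(j,l):Q_l<\pi_{jl}\}$. The left side of (ii) equals
$$\mathrm{KL}(Q\|P)+\sum_{j,l}d_{jl}\min\{Q_l,\pi_{jl}\}=\mathrm{KL}(Q\|P)+\mathbb E_QW_\Omega+\sum_{(j,l)\notin\Omega}\mu_{jl}.$$
By (5), the first two terms on the right sum to at least $G(\Omega)$. By (7), the total is then at least $\sum_{j,l}\mu_{jl}=\Lambda_x^J-c_x$. ∎

**Proof of Lemma 3.** Let $P=P_{x_1}\times\dots\times P_{x_k}$, and fix any $Q\ll P$. We construct outcomes $Y_1,\dots,Y_k$ and anchors on one probability space.

At step $i$, given the entire past, let $Q^{(i)}$ be the conditional law under $Q$ of the $i$th outcome given $Y_1,\dots,Y_{i-1}$. Draw $(Y_i,T_1^i,\dots,T_J^i)$ from the coupling of Lemma 2(ii) for $x_i$, $\mathbf A^{i-1}$ and $Q^{(i)}$. Both marginals of this coupling are the prescribed ones, whatever the past. Hence $(Y_i)_i$ has law $Q$, and $(\mathbf A^i)_i$ has the law of the anchor process.

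Put $R_j^i=\bigcup_{h\le i}(Y_h\cap T_j^h)$. This set is contained both in $A_j^i$ and in the union of the outcomes. Therefore, for each $j$,
$$Z_{\mathcal S}\ge g(R_j^k)=\sum_ig(Y_i\cap T_j^i\mid R_j^{i-1})\ge\sum_ig(Y_i\cap T_j^i\mid A_j^{i-1}).$$
Sum over $j$, multiply by $\kappa\lambda/\gamma$, and take expectations. Then add the chain rule $\mathrm{KL}(Q\|P)=\sum_i\mathbb E\,\mathrm{KL}(Q^{(i)}\|P_{x_i})$. Lemma 2(ii) yields
$$\mathrm{KL}(Q\|P)+K\lambda\,\mathbb E_QZ_{\mathcal S}\ge C_J-C_0.$$
Since $Q$ was arbitrary, (5) gives $\mathbb E_Pe^{-K\lambda Z_{\mathcal S}}\le e^{C_0-C_J}$.

Finally, $Z_{\mathcal S}\le t$ implies $M_{\mathcal S}\le t$. The latter event has probability $e^{-C_0}$, and conditioning on it gives the law $P$. By Markov's inequality,
$$\Pr[Z_{\mathcal S}\le t]=e^{-C_0}P[Z_{\mathcal S}\le t]\le e^{-C_0}e^{K\lambda t}e^{C_0-C_J}=e^{Kb-C_J}.\qquad∎$$

**Proof of Lemma 4.** Order the elements of $\mathcal S'$ as $x_1',x_2',\dots$ by the time at which they enter the span of the greedy set. At most $i-1$ of them lie in the span of $\{x_1,\dots,x_{i-1}\}$. Hence $x_i'$ is available in line 6 at step $i$, and the true score of $x_i$ is at least that of $x_i'$ minus $1/n$.

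All scores are nonnegative. For every $x$ and $j\ge1$,
$$\Lambda_x^j(\mathbf A^{i-1})\ge\Lambda_x(A_j^{i-1})\ge\Lambda_x(A_j^k).$$
Summing over the steps and using the definition of $\Phi_t$, we obtain
$$\sum_jw_jC_j\ge\sum_jw_j\,\mathbb E\sum_{x\in\mathcal S'}\Lambda_x(A_j^k)-1\ge\sum_jw_j\big(\Phi_t(\mathcal S')-\lambda\mathbb E g(A_j^k)\big)-1.$$

Summing Lemma 2(i) over the steps gives $\lambda\mathbb E g(A_j^k)\le\gamma(C_j-C_{j-1})$. Thus
$$\sum_{j=1}^Jw_j\big((1+\gamma)C_j-\gamma C_{j-1}\big)\ge(1-q)\Phi_t(\mathcal S')-1.$$
We have $(1+\gamma)w_j=\gamma w_{j+1}$ for $j<J$, $(1+\gamma)w_J=1$, and $\gamma w_1=q$. The left side therefore telescopes to $C_J-qC_0\le C_J$. ∎

**Proof of Lemma 5.** Write $Z=Z_{\mathcal S}$ and $M=M_{\mathcal S}$, and let sums run over $x\in\mathcal S$. Let $A$ attain $\Phi_t(\mathcal S)$, and put
$$W_x=g(Y_x\mid A),\qquad\ell_x=\Lambda_x(A)-c_x\ge0,\qquad\ell=L-\sum_xc_x,\qquad t'=(1+1/b)t.$$
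By (2) and the hypothesis,
$$Z\le g(A)+\sum_xW_x,\qquad\lambda g(A)+\sum_x\ell_x\le\ell+D.\tag{8}$$
Under $P_x$ we have $\lambda W_x\in[0,b]$. Since $a\le(1+b)(1-e^{-a})$ for $a\in[0,b]$,
$$\mathbb E_{P_x}W_x\le t'(1-e^{-\ell_x})\le t'\min\{1,\ell_x\}.\tag{9}$$

*Case 1: $\ell\ge2$.* Choose an inclusion-maximal $\mathcal S_1\subseteq\mathcal S$ with $\sum_{\mathcal S_1}\ell_x\le\ell-2$. Condition on $M\le t$. This event has probability $\alpha e^{\ell}$, and it leaves the outcomes independent with laws $P_x$.

Conditionally, $\mathbb E\exp(-\lambda\sum_{\mathcal S_1}W_x)\ge e^{2-\ell}$. Hence $\sum_{\mathcal S_1}W_x\le\ell/\lambda$ with probability at least $e^{2-\ell}-e^{-\ell}\ge2e^{-\ell}$.

If $\mathcal S\setminus\mathcal S_1$ is nonempty, set aside one of its elements. By maximality and (8), the numbers $\ell_x$ of its other elements sum to at most $D+2$. By (9), the sum $\sum_{\mathcal S\setminus\mathcal S_1}W_x$ has conditional mean at most $t'(D+3)$. It is therefore at most $2t'(D+3)$ with conditional probability at least $1/2$.

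The two sums are conditionally independent. So, with unconditional probability at least $\alpha$,
$$Z\le g(A)+\ell/\lambda+2t'(D+3)\le(2L+D)t/b+2t'(D+3).$$
The claim follows from (4), since $t/b\le t'$.

*Case 2: $\ell<2$.* We construct an event $\mathcal E=\bigcap_x\mathcal E_x$ with $\Pr[\mathcal E]\ge\alpha$ and
$$\sum_x\mathbb E\big[g(Y_x)\mathbf 1[g(Y_x)>t]\ \big|\ \mathcal E\big]\le t.\tag{10}$$
Each $\mathcal E_x$ will contain $\{g(Y_x)\le t\}$ and will depend only on $Y_x$ and a private coin.

If $\ell\ge0$, take $\mathcal E_x=\{g(Y_x)\le t\}$.

If $\ell<0$, then $\tau=\mathrm{VaR}_\alpha(M)>t$. Let $\mathcal E_x$ be the event that $g(Y_x)<\tau$, or that $g(Y_x)=\tau$ and the coin of $x$ shows heads. By continuity, some common bias of the coins gives $\Pr[\mathcal E]=\alpha$. The equality case of (4) gives $\mathbb E[M\mid\mathcal E]=B(\mathcal S)\le t/2$, so $\Pr[M\le t\mid\mathcal E]\ge1/2$. Given $\mathcal E$, the outcomes are independent. Restricting to the disjoint events on which exactly one outcome has value above $t$,
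$$\frac t2\ge\mathbb E[M\mid\mathcal E]\ge\sum_x\mathbb E\big[g(Y_x)\mathbf 1[g(Y_x)>t]\ \big|\ \mathcal E\big]\cdot\Pr[M\le t\mid\mathcal E].$$
This proves (10).

Since $\mathcal E_x\supseteq\{g(Y_x)\le t\}$, we have $\mathbb E[W_x\mathbf 1[g(Y_x)\le t]\mid\mathcal E]\le\mathbb E_{P_x}W_x$. Also $W_x\le g(Y_x)$. Combining (8)–(10),
$$\mathbb E[Z\mid\mathcal E]\le(D+2)t/b+t'(D+2)+t\le3t'(D+3).$$
The claim again follows from (4). ∎

**Proof of Theorem 1.**

*Approximation bound.* Let $t_0=7B(\mathcal S_0)$. By Lemma 1, $t_0\ge2\max_{\mathcal I}B$. If $t_0=0$, every feasible set has $\Pr[Z_{\mathcal S}=0]=\Pr[M_{\mathcal S}=0]\ge\alpha$, and all three benchmarks are zero. So assume that $t_0>0$ and that all estimates are accurate. Then $|\hat C-C_J|\le1/2$ in every round.

If $t$ is accepted, then $C_J\ge L+Kb+1$. Lemma 3 gives $\Pr[Z_{\mathcal S}\le t]\le\alpha/e$, and (3) gives $\mathrm{CVaR}_\alpha(Z_{\mathcal S})\ge t/2$. By (6), this forces $t\le nt_0$. Some threshold is therefore rejected within the allowed number of rounds.

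Let $t$ be the rejected threshold. Either $t=t_0$ or $t/2$ was accepted. In both cases,
$$\mathrm{CVaR}_\alpha(Z_{\mathcal S^G})\ge t/7.\tag{11}$$
Rejection implies $C_J<L+Kb+2$. By Lemma 4 and $q\le1/2$, every $\mathcal S\in\mathcal I$ satisfies
$$\Phi_t(\mathcal S)\le\frac{L+Kb+3}{1-q}\le L+D,\qquad D=2(qL+Kb+3).\tag{12}$$
By Lemma 5 and (11), the ratio is at most $14L/b+21(1+1/b)(D+3)$.

(a) Here $qL\le\bar L^{3/4}$ and $Kb=\frac e4\bar L^{1/2}\ln\bar L$. Hence $D=O(\bar L^{3/4})$, while $1/b=O(1)$. The ratio is at most $56L/\ln\bar L+O(\bar L^{3/4})$.

(b) Here $qL\le1$, $b\ge1$, and $Kb=\bar L/b=\sqrt{J\bar L}$. The ratio is $O(\sqrt{\bar L\ln\bar L})$.

(c) Here $qL\le\delta L/8$ and $Kb=\delta L/8$, so $D\le\delta L/2+6\le\delta L-1$. By (2), independence and (12), every $\mathcal S\in\mathcal I$ has
$$\mathbb E e^{-\lambda Z_{\mathcal S}}\ge e^{-\Phi_t(\mathcal S)}\ge e\,\alpha^{1+\delta}.$$
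It follows that $\Pr[\lambda Z_{\mathcal S}\le2L]\ge e\,\alpha^{1+\delta}-\alpha^2\ge\alpha^{1+\delta}$. Thus
$$\mathrm{VaR}_{\alpha^{1+\delta}}(Z_{\mathcal S})\le2L/\lambda=16Jt/\delta.$$
Together with (11), this gives the second inequality in (c). The first holds because CVaR is at most VaR, by (4).

*Computational time.* There are $O(\ln(2n))$ rounds, each with $k\le n$ steps and at most $nJ$ estimates per step. Each variable $\Lambda_x^j-c_x$ lies in $[0,Jb]$. By Hoeffding's inequality and a union bound, $O(1+n^2J^2b^2\ln(2nJ/\epsilon))$ fresh runs per step make all estimates accurate with probability at least $1-\epsilon$. In every setting, $J$ and $b$ are $O(\bar L)$. Each run takes polynomial time by Lemma 2. ∎

**Proof of Theorem 2.** Both parts use the following functions, of the type introduced in [16]. For an integer $m\ge1$, a set $\mathcal H\subseteq\mathcal U$, and $\beta=m/(3\rho)$, let
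$$g_0(R)=\min\{m,|R|\},\qquad g_{\mathcal H}(R)=\min\big\{m,\ |R\setminus\mathcal H|+\min\{\beta,|R\cap\mathcal H|\}\big\}.$$
Both are monotone and submodular, vanish on $\emptyset$, and satisfy $g_{\mathcal H}\le g_0$.

We will draw $\mathcal H$ so that, for each fixed $R$, the count $|R\cap\mathcal H|$ is a sum of independent indicators with mean at most $\theta|R|$, where $3e\rho\theta<1$. Given a query $R$, fix a subset $R'$ of size $\min\{m,|R|\}$. If $|R'\cap\mathcal H|\le\beta$, then $g_{\mathcal H}(R)\ge g_{\mathcal H}(R')=g_0(R)$. The Chernoff bound gives
$$\Pr[g_{\mathcal H}(R)\ne g_0(R)]\le\eta:=(3e\rho\theta)^\beta.$$

Consider an algorithm that makes at most $n_q$ queries. Fix its random bits and run it on $g_0$. Extend its output to a set $\mathcal S$ of full size $k$, which cannot lower the CVaR. This set does not depend on $\mathcal H$. With probability at least $1-n_q\eta$, the run on $g_{\mathcal H}$ is identical.

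In each part we show that, with probability at least $5/6$ over $\mathcal H$, the instance with utility $g_{\mathcal H}$ satisfies
$$\mathrm{CVaR}_\alpha(Z_{\mathcal S})\le\beta\qquad\text{and}\qquad\text{benchmark}\ge m/2>\rho\beta.\tag{13}$$
Averaged over $\mathcal H$ and the random bits, the success probability is then at most $n_q\eta+1/6$. Ratio $\rho$ therefore requires $n_q\ge1/(2\eta)$.

*(a)* Put
$$\sigma=\lceil100\rho^2\rceil,\qquad\theta=1/\sigma,\qquad k=m=\lfloor L/\ln\sigma\rfloor.$$
For large $C$ we have $k\ge1$, and hence $L/2\le k\ln\sigma\le L$. Take $n=20k\sigma$ elements and the uniform matroid of rank $k$. Let $\mathcal U=\mathcal X\times\{1,\dots,\sigma\}$. The outcome $Y_x$ is a uniformly random singleton from $\{x\}\times\{1,\dots,\sigma\}$. Since $\rho\le L$, the size is polynomial in $L$.

Independently for each $x$, declare $x$ *clean* with probability $1/\sigma$. Otherwise, put one uniformly random point of $\{x\}\times\{1,\dots,\sigma\}$ into $\mathcal H$. Then $|R\cap\mathcal H|$ has the required form, with one indicator per element.

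By Chebyshev's inequality, there are at least $k$ clean elements except with probability at most $20k/(19k)^2<1/18$. Any $k$ clean elements have utility exactly $m$ in every scenario.

By Markov's inequality, $\mathcal S$ contains at most $\beta$ clean elements except with probability at most $3\rho/\sigma<1/60$. Suppose this holds. With probability at least $\sigma^{-k}\ge\alpha$, the outcomes of all the other elements of $\mathcal S$ lie in $\mathcal H$, and then $Z_{\mathcal S}\le2\beta$. By (4), the CVaR of $\mathcal S$ is at most $2\beta$, while the benchmark is at least $m$. This is (13) with both quantities doubled, so the same conclusion applies.

Finally, $3e\rho/\sigma\le\sigma^{-1/2}$, and therefore
$$\eta\le\sigma^{-k/(6\rho)}\le\alpha^{1/(12\rho)}.$$

*(b)* Put $h=\lfloor\log_2(1/\alpha)\rfloor$ and
$$\theta=\frac1{16\rho},\qquad d=\lfloor\theta h/2\rfloor,\qquad k=h+d,\qquad m=\Big\lfloor\frac{c_1h}{\rho\ln\rho}\Big\rfloor.$$
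Since $k\le2h$, a sufficiently small absolute constant $c_1>0$ ensures, for all $\rho\ge2$,
$$m\log_2\frac{ek}m\le\frac{c_1h}{\rho\ln\rho}\log_2\frac{2e\rho\ln\rho}{c_1}\le\frac h{100\rho}=\delta h.$$
Then choose $C$ so large that $m\ge1$, $\theta k\ge48$ and $d\ge2\delta h+3$. The last condition can be met because $1/32>2/100$.

Take $n=4k$ elements, the uniform matroid of rank $k$, and $\mathcal U=\mathcal X$. Let $Y_x$ be $\{x\}$ or $\emptyset$ with equal probability. Put each element into $\mathcal H$ independently with probability $\theta$.

By Markov's inequality, there is a set $\mathcal S^\star$ of $k$ elements outside $\mathcal H$ except with probability at most $4\theta/3\le1/24$. For such a set,
$$\Pr[Z_{\mathcal S^\star}<m]\le2^{-k}(ek/m)^m\le2^{-h-\delta h-3}\le\tfrac12\alpha^{1+\delta}.$$
By (3), $\mathrm{OPT}_{\alpha^{1+\delta}}\ge m/2$.

The count $|\mathcal S\cap\mathcal H|$ has mean $\theta k\ge2d$. By Chebyshev's inequality, it is at least $d$ except with probability at most $4/(\theta k)\le1/12$. Suppose this holds, so that $|\mathcal S\setminus\mathcal H|\le h$. All elements of $\mathcal S\setminus\mathcal H$ fail with probability at least $2^{-h}\ge\alpha$, and then $Z_{\mathcal S}\le\beta$. By (4), this proves (13).

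Finally,
$$\eta=(3e/16)^{m/(3\rho)}\le\alpha^{c/(\rho^2\ln\rho)}$$
for an absolute constant $c>0$. ∎
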